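\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\tr{\mathrm{tr}}
\def\cov{\mathrm{Cov}}
\def\var{\mathrm{Var}}
\def\cp{\stackrel{p}{\to}}
\def\cd{\stackrel{d}{\to}}

\title{\bf An Asymptotically Most Powerful High Dimensional White Noise Test without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much power a high dimensional white noise test can have under heavy tails. Spatial signs, weighted by ratios of consecutive norms and calibrated by sign changes, give an exact test. Against dense local VAR(1) alternatives with spherical normal scale mixture innovations, this test is asymptotically most powerful among all tests that are valid under sign symmetry. No moment condition and no relation between dimension and sample size is needed. When the scale and its inverse have finite variances, the test is also maximin for an unknown scatter matrix, and we give the exact constant. When the tail index is $\nu<2$, the detection boundary drops from $n^{-1}$ to $n^{-2/\nu}$. The weighted test attains this rate, at which the ordinary spatial-sign test has trivial power.
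\end{abstract}

\noindent{\it Keywords:} High-dimensional data, Infinite variance, Power envelope, Spatial-sign, White noise test

\section{Introduction}

This paper is about optimal tests for serial correlation in a time series whose dimension $p$ is large, possibly much larger than its length $n$. Two families of tests are in use. Max-type tests \citep{cyz,tsay,csf} are designed for sparse alternatives, and \citet{flm22} showed that such a test is rate optimal there. Sum-type tests \citep{llyy,flm22} are designed for dense alternatives. \citet{chll} recently calibrated a sum-type statistic by random sign changes, which makes it valid for both fixed and diverging $p$. The theory of these sum-type tests requires at least four moments.

For heavy-tailed data, \citet{pv} replaced the observations by their spatial signs. \citet{zcw} extended that test to general scatter matrices, derived its local power, and found it more efficient than the sum-type test under heavy tails. See \citet{feng26} for a survey. Their work compares two particular tests. It leaves open how much power heavy tails make available, and whether a single test can obtain all of it without knowing the tails.

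Partial answers exist in related problems. For fixed $p$, \citet{hp} constructed white noise tests that are optimal at a chosen radial density. For high dimensional location, \citet{feng15} and \citet{flm21} showed that inverse norm weights are the best within a class of weighted sign tests. These two ideas suggest the weights used below, but neither gives a bound over all tests in high dimension. For univariate series, \citet{dr} showed that sample autocorrelations converge faster than $n^{-1/2}$ when the variance is infinite.

We answer both questions for dense first-order autoregressions driven by normal scale mixtures. The main result is Theorem \ref{th2}. It shows that one weighted spatial-sign test is asymptotically as powerful as any valid test, even a test that knows the scatter matrix, the signal strength and every realized scale. In the spherical case the scales are arbitrary. The information may then be carried by a few observations, so that the problem is not asymptotically normal. The proof therefore uses no limit distribution. We show that, on each orbit of the group of sign changes, the likelihood ratio is asymptotically an increasing function of one statistic that involves no unknown parameter. We then adapt the argument of \citet{ls}. Theorem \ref{th3} gives the exact maximin power under finite variance, and Theorem \ref{th4} gives the detection rate under infinite variance. All power results concern local alternatives at lag one.

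Section 2 presents the test and the theorems. Section 3 evaluates the efficiencies numerically. The proofs are in Section 4.

\section{Test Procedure}

We observe $X=(X_0,\ldots,X_n)$ with $X_t\in\mathbb R^p$. For $\sigma\in\{-1,1\}^{n+1}$ write $\sigma X=(\sigma_0X_0,\ldots,\sigma_nX_n)$. The null hypothesis is symmetric white noise,
\begin{equation}
H_0:\ \sigma X \text{ has the same law as } X \text{ for every } \sigma .
\end{equation}
It contains every i.i.d.\ centered elliptical sequence, also after multiplication by an independent volatility process. We fix a level $\alpha\in(0,1)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $U_t=X_t/\|X_t\|$. Up to constant factors, the lag-one statistics of \citet{flm22} and \citet{zcw} are
\[
T_{FLM}=\sum_{s<t}X_s^\top X_t\,X_{s-1}^\top X_{t-1},\qquad
T_{SS}=\sum_{s<t}U_s^\top U_t\,U_{s-1}^\top U_{t-1},
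\]
where $s,t$ range over $1,\ldots,n$. We study the weighted sign statistic
\begin{equation}
T_{WS}=\sum_{t-s>\ell}D_{st},\qquad
D_{st}=\frac{\|X_{s-1}\|}{\|X_s\|}\,\frac{\|X_{t-1}\|}{\|X_t\|}\;U_s^\top U_t\,U_{s-1}^\top U_{t-1}.
\end{equation}
Terms that involve a zero vector are set to zero. The default is $\ell=0$. A positive gap $\ell$ is needed only for the statements that are uniform over fixed coefficient matrices.

The WS test $\phi_{WS}$ rejects when $T_{WS}(X)$ exceeds the upper $\alpha$ quantile of the $2^{n+1}$ numbers $T_{WS}(\sigma X)$. Ties are randomized so that the average of $\phi_{WS}(\sigma X)$ over $\sigma$ equals $\alpha$. The FLM and SS tests are calibrated in the same way. Note that
\[
T_{WS}(\sigma X)=\sum_{t-s>\ell}\eta_s\eta_tD_{st},\qquad \eta_t=\sigma_t\sigma_{t-1},
\]
and that the $\eta_t$ are independent random signs when $\sigma$ is uniform.

Power is studied in the model
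\begin{equation}\label{var}
X_0=w_0\Sigma^{1/2}Z_0,\qquad X_t=AX_{t-1}+w_t\Sigma^{1/2}Z_t,
\end{equation}
under the following conditions.
\begin{itemize}
\item[(C1)] {\it (Innovations)} The $Z_t$ are i.i.d.\ $N(0,I_p)$. The scales $w_0,\ldots,w_n$ are positive and independent of $(Z_t)$. Their joint law is arbitrary and may vary with $n$ and $p$.
\item[(C2)] {\it (Scatter matrix)} $\Sigma$ is positive definite, $\tr(\Sigma)=p$ and $\|\Sigma\|\le K$ for a constant $K$.
\end{itemize}
Normal scale mixtures are the elliptical families that can be defined consistently in all dimensions \citep{kano}. We write $\chi=\tr(\Sigma^2)/p\in[1,K]$ and $\theta_t=w_{t-1}/w_t$. All limits are taken as $p\to\infty$, with $n$ depending on $p$ in any way.

\begin{theorem}\label{th1}
The WS test has size exactly $\alpha$ under every law in $H_0$. If $A=0$, $\ell=0$, (C1)--(C2) hold and $\max_t\theta_t^2/\sum_t\theta_t^2\cp0$, then also $T_{WS}/(\sum_{s<t}D_{st}^2)^{1/2}\cd N(0,1)$.
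\end{theorem}

We measure the signal by $\rho(A)=\|A\Sigma\|_F/\|\Sigma\|_F$. When autocovariances exist, this is to first order the ratio of their Frobenius norms at lags one and zero. The dense alternative of strength $\rho>0$ is
\begin{equation}\label{h1}
H_1:\ A=\rho\,\Sigma G/\|\Sigma\|_F,
\end{equation}
where the $p\times p$ matrix $G$ has i.i.d.\ $N(0,1)$ entries and is independent of the innovations. Power under $H_1$ is averaged over $G$. For $\Sigma=I_p$ the entries of $A$ are i.i.d. For general $\Sigma$, Theorem \ref{th3} shows that (\ref{h1}) is asymptotically least favorable under finite variance.

Define
\begin{equation}\label{b}
d_0=w_0^2,\qquad d_t=w_t^2+\rho^2d_{t-1},\qquad b_t=\frac{\rho^2d_{t-1}}{d_t},\qquad B=\sum_{t=1}^nb_t ,
\end{equation}
and $b_0=0$. The number $b_t$ is roughly the share of $\|X_t\|^2$ that comes from the past, and $B$ is the total signal.
\begin{itemize}
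\item[(C3)] {\it (Local alternative)} $B=O_p(1)$, $\ (\chi-1)\max_tb_t\cp0$, and $\sum_{0<t-s\le\ell}b_sb_t\cp0$.
\end{itemize}
For $\Sigma=I_p$ and $\ell=0$, the last two requirements hold automatically.

\begin{theorem}\label{th2}
Assume (C1)--(C3). Let $\phi$ be any sequence of tests of level $\alpha$ under $H_0$. The tests may depend on $\Sigma$, $\rho$ and the realized scales, provided they have level $\alpha$ for each fixed value of these. Then
\[
\limsup\,\{E_{H_1}(\phi)-E_{H_1}(\phi_{WS})\}\le0 .
\]
\end{theorem}

We next evaluate this optimal power. In Theorems \ref{th3} and \ref{th4}, $n\to\infty$, $0\le\ell\le\sqrt n$, and the scales are i.i.d.\ copies of a fixed variable $w$. We also consider fixed dense matrices, in the class
\[
\mathcal A(\rho)=\{A:\ \rho(A)\ge\rho,\ \|A\|\le K_1\rho\},
\]
where $K_1\ge3K$ is any constant. Two further conditions are used in some of the statements.
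\begin{itemize}
\item[(C4)] $\ell=\lfloor\sqrt n\rfloor$ and $\log p=O(\sqrt n)$.
\item[(C5)] $\Sigma=I_p$, and $w^2$ has an absolutely continuous density $f$ on $\mathbb R$ with $I_f=\int f'^2/f<\infty$.
\end{itemize}

\begin{theorem}\label{th3}
Assume (C1)--(C2), $E(w^2)+E(w^{-2})<\infty$ and $n\rho^2\to\tau\in(0,\infty)$. Put $\beta(e)=\Phi(-z_\alpha+e\tau/\sqrt2)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$, and
\[
e_{FLM}=1,\qquad e_{SS}=\{E(w)E(w^{-1})\}^2,\qquad e_{WS}=E(w^2)E(w^{-2}).
\]
\begin{itemize}
\item[(i)] Under $H_1$, the powers of the three tests tend to $\beta(e_{FLM})$, $\beta(e_{SS})$ and $\beta(e_{WS})$.
\item[(ii)] For all tests $\phi$ of level $\alpha$ under $H_0$, both $E_{H_1}(\phi)$ and $\inf_{A\in\mathcal A(\rho)}E_A(\phi)$ are at most $\beta(e_{WS})+o(1)$. Under (C5), this holds for all tests based on $X$ whose size is at most $\alpha+o(1)$ under the single i.i.d.\ law with $A=0$.
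\item[(iii)] Under (C4), $\inf_{A\in\mathcal A(\rho)}E_A(\phi_{WS})\to\beta(e_{WS})$.
\end{itemize}
\end{theorem}

By the Cauchy--Schwarz inequality $e_{WS}\ge e_{SS}\ge1$, and both inequalities are strict unless $w$ is constant. Within this model, the SS test is therefore optimal only for normal data. The second sentence of (ii) shows that under (C5) validity over the large hypothesis $H_0$ costs no power.

\begin{theorem}\label{th4}
Assume (C1)--(C2), $E(w^{-2})<\infty$, and $x^\nu P(w>x)\to c>0$ as $x\to\infty$ for some $\nu\in(0,2)$. Let $n^{2/\nu}\rho^2\to\tau\in[0,\infty)$.
\begin{itemize}
\item[(i)] The power of the SS test under $H_1$ tends to $\alpha$, however large $\tau$ is.
\item[(ii)] If $\tau=0$, both bounds in Theorem \ref{th3}(ii) hold with $\alpha$ in place of $\beta(e_{WS})$, for the same two classes of tests.
\item[(iii)] If $\tau>0$ and (C4) holds, then $\liminf\inf_{A\in\mathcal A(\rho)}E_A(\phi_{WS})\ge1-C\tau^{-\nu/2}$, where $C$ does not depend on $\tau$. The same bound holds under $H_1$.
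\item[(iv)] If $\Sigma=I_p$, then (C3) holds, so the WS test is asymptotically most powerful for every $\tau$.
\end{itemize}
\end{theorem}

With infinite variance and a general $\Sigma$, we thus prove that the WS test has the optimal rate. We do not claim that it has the optimal power in that case. Three examples follow.
\begin{itemize}
\item[(1)] For normal innovations the three efficiencies equal one, and all three tests are asymptotically most powerful under $H_1$.
\item[(2)] For multivariate $t$ innovations with $\nu$ degrees of freedom, $w^2$ is inverse gamma and $I_f<\infty$. If $\nu>2$, then
\[
e_{SS}=\left\{\frac{\Gamma((\nu-1)/2)\,\Gamma((\nu+1)/2)}{\Gamma^2(\nu/2)}\right\}^2,\qquad e_{WS}=\frac{\nu}{\nu-2}.
\]
As $\nu\downarrow2$, $e_{SS}$ tends to $\pi^2/4$ while $e_{WS}$ diverges. If $\nu<2$, Theorem \ref{th4} applies. For Cauchy innovations the boundary is $\rho^2\asymp n^{-2}$.
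\item[(3)] For the mixture $(1-v)N(0,\Sigma)+vN(0,a^2\Sigma)$,
\[
e_{SS}=\{1+v(1-v)(a-1)^2/a\}^2,\qquad e_{WS}=1+v(1-v)(a-a^{-1})^2 .
\]
\end{itemize}

\section{Numerical Comparisons}

Table \ref{t1} evaluates the formulas of Theorem \ref{th3}. It involves no simulation.

\begin{table}[ht]
\centering
\caption{\label{t1}Efficiencies and limiting powers for $\alpha=0.05$ and $\tau=\sqrt2$.}
\medskip
\begin{tabular}{l|ccc|ccc}
\hline\hline
&\multicolumn{3}{c|}{Efficiency}&\multicolumn{3}{c}{Power}\\
Innovations&FLM&SS&WS&FLM&SS&WS\\\hline
Normal&1&1&1&0.26&0.26&0.26\\
$t_5$&1&1.28&1.67&0.26&0.36&0.51\\
$t_4$&1&1.39&2.00&0.26&0.40&0.64\\
$t_3$&1&1.62&3.00&0.26&0.49&0.91\\
Mixture, $v=0.2$, $a=3$&1&1.47&2.14&0.26&0.43&0.69\\
\hline\hline
\end{tabular}
\end{table}

Our $e_{SS}$ agrees with the factor that \citet{zcw} found for moving average alternatives. Our $e_{FLM}=1$ differs from the factor they state, which tends to $\{E(w)\}^2/E(w^2)$. Their simulations offer a check. Their dense VAR(1) design has $n\rho^2\approx10/3$. For normal, $t_3$ and mixture innovations, Theorem \ref{th3} then predicts an FLM power of $0.76$ in all three cases, and they report $0.725$, $0.718$ and $0.748$. Their factor would predict $0.44$ for $t_3$. For the SS test, our predictions are $0.76$, $0.99$ and $0.97$, against the reported $0.729$, $0.952$ and $0.931$.

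\section{Appendix}

We condition on the scales. Suppose a conclusion about power holds for all deterministic scale sequences for which $B$ is bounded and certain functionals converge. It then holds uniformly over any sets of scales on which $B$ is bounded and those functionals converge uniformly. Hence it also holds for random scales, if $B=O_p(1)$ and the functionals converge in probability. We may therefore treat the scales as deterministic, with $B\le B_0$.

Constants $C$ do not depend on $n,p,s,t$, bounds hold for large $p$, and $|\cdot|_q$ is the $L^q$ norm. We use Le Cam's lemmas \citep[Chapter 6]{vdv} and five standard facts.
\begin{itemize}
\item[(F1)] If $(U,V)$ is centered Gaussian and $R$ is a fixed matrix, then
\[
|U^\top RV-E(U^\top RV)|_q\le C_q\|\cov(U)\|^{1/2}\|\cov(V)\|^{1/2}\|R\|_F .
\]
\item[(F2)] Let $U$ be centered Gaussian with $\|\cov(U)\|\le C_0/p$ and $\tr\,\cov(U)\ge1/C_0$. For fixed real $a$, $\|U\|^a-\{\tr\,\cov(U)\}^{a/2}$ is $O(p^{-1/2})$ in every $L^q$. This follows from (F1) and the bound $Ee^{-x\|U\|^2}\le(1+2xC_0/p)^{-p/(2C_0^2)}$, which controls the negative moments.
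\item[(F3)] Under a law in $H_0$, square integrable statistics $F_{st}$, $s<t$, with $F_{st}(\sigma X)=\eta_s\eta_tF_{st}(X)$ are orthogonal.
\item[(F4)] A nonnegative local submartingale $S$ with $S_0=0$ and compensator $\widetilde S$ satisfies $P(\max_{t\le n}S_t\ge x)\le y/x+P(\widetilde S_n\ge y)$ for $x,y>0$ \citep{lenglart}.
\item[(F5)] If $a,c\ge0$, $x_0\le c$ and $x_t\le ab_tx_{t-1}+c$, then $x_t\le c\prod_{s\le t}(1+ab_s)\le ce^{aB}$.
\end{itemize}

\subsection{Proof of Theorem \ref{th1}}

For i.i.d.\ $N(0,I_p)$ vectors $Y_0,\ldots,Y_n$, put $h_{st}(Y)=(p\chi)^{-1}Y_s^\top\Sigma Y_t\,Y_{s-1}^\top\Sigma Y_{t-1}$.

\begin{lemma}\label{clt}
Let $a_{st}$ be constants with $|a_{st}|\le\omega_s\omega_t$, where $\sum_t\omega_t^2=O(1)$ and $\max_t\omega_t\to0$. Suppose $\sum_{s<t}a_{st}^2\to\gamma^2$. Then $\sum_{s<t}a_{st}h_{st}\cd N(0,\gamma^2)$.

If moreover $\gamma>0$ and $\sum_{s<t}(F_{st}-a_{st}h_{st})^2\cp0$, then $\sum_{s<t}F_{st}^2\cp\gamma^2$, and the upper $\alpha$ quantile of $\sum_{s<t}\eta_s\eta_tF_{st}$ given $(F_{st})$ tends to $\gamma z_\alpha$ in probability.
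\end{lemma}

\noindent{\it Proof.}
Let $H$ be the symmetric matrix with zero diagonal and entries $a_{st}h_{st}$. By (F1), the $h_{st}$ have bounded moments of every order. Also $E(h_{st}^2)=1$ for $t-s\ge2$. Two of the $h_{st}$ are independent unless an index of one is within distance one of an index of the other. So $\sum_{s<t}H_{st}^2$ has mean $\gamma^2+o(1)$ and variance $O(\max_t\omega_t^2)$.

If $s,t,u,v$ are at mutual distances at least two, then
\[
E(h_{st}h_{tu}h_{uv}h_{vs})=\tr^2(\Sigma^4)/(p\chi)^4=O(p^{-2}).
\]
Thus $E\,\tr(H^4)=O(p^{-2}+\max_t\omega_t^2)$, and $\|H\|\cp0$. A quadratic form in independent signs with zero diagonal is asymptotically normal when $\|H\|/\|H\|_F\to0$ \citep{dejong}. Hence the conditional law of $\sum_{s<t}\eta_s\eta_tH_{st}$ tends to $N(0,\gamma^2)$ in probability, the case $\gamma=0$ being trivial. Unconditionally, this sum has the same law as $\sum_{s<t}H_{st}$. Replacing $H$ by $F$ changes the sum by a variable whose conditional second moment is $\sum_{s<t}(F_{st}-H_{st})^2$. \hfill$\Box$

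\medskip
The size is exact because, under $H_0$, $E\phi_{WS}(X)$ equals the expected average of $\phi_{WS}(\sigma X)$ over $\sigma$. For the second claim, put $\zeta_t=\Sigma^{1/2}Z_t/\sqrt p$ and $\omega_t=\theta_t/(\sum_s\theta_s^2)^{1/2}$. When $A=0$, $D_{st}$ is a constant multiple of $F_{st}=\omega_s\omega_th_{st}(Z)\|\zeta_s\|^{-2}\|\zeta_t\|^{-2}$. By (F2), $E\sum_{s<t}(F_{st}-\omega_s\omega_th_{st})^2=O(1/p)$. Now apply (F3) and Lemma \ref{clt} with $\gamma^2=1/2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

After a rotation, $\Sigma=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$. Define
\[
r_{ti}=1-b_t+\frac{b_t\lambda_i}{\chi},\qquad b_{ti}=\frac{b_t\lambda_i}{\chi r_{ti}},\qquad \pi_{ti}=\frac{\lambda_ir_{ti}}p .
\]
Then $r_{ti}\le K$, $b_{ti}<1$, $b_{ti}\le Kb_t$, $\pi_{ti}\le K^2/p$ and $\sum_i\pi_{ti}=1$. Put $W_t=X_t/\sqrt{pd_t}$ and $Y_{ti}=W_{ti}/\sqrt{\pi_{ti}}$. With $\tilde A=A/\rho$, model (\ref{var}) becomes
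\begin{equation}\label{W}
W_0=\zeta_0,\qquad W_t=\sqrt{b_t}\,\tilde AW_{t-1}+\sqrt{1-b_t}\,\zeta_t .
\end{equation}
Under $H_1$, with $g_i^\top$ the $i$th row of $G$, this reads $Y_0=Z_0$ and
\begin{equation}\label{Y}
Y_{ti}=\sqrt{b_{ti}}\,g_i^\top W_{t-1}+\sqrt{1-b_{ti}}\,Z_{ti}.
\end{equation}
The WS test is unchanged if $T_{WS}$ is replaced by $T^*=\sum_{t-s>\ell}M_{st}$, where
\begin{equation}\label{M}
M_{st}=\frac{p\rho^2}{\chi}D_{st}=\frac p\chi\sqrt{b_sb_t}\;\frac{W_s^\top W_t\,W_{s-1}^\top W_{t-1}}{\|W_s\|^2\|W_t\|^2}.
\end{equation}

Let $P$ be the law of the data under $H_1$. Let $Q$ be the law under which all $Y_{ti}$ are i.i.d.\ $N(0,1)$. Then $Q$ belongs to $H_0$. Write $L=dP/dQ$ and
\[
\Delta_{st}=W_{s-1}^\top W_{t-1}-1_{s=t},\qquad
J_{st}=\Delta_{st}\sum_i\sqrt{b_{si}b_{ti}}\,(Y_{si}Y_{ti}-1_{s=t}).
\]
Under $Q$, (F1) gives
\begin{equation}\label{mom}
|\Delta_{st}|_q\le Cp^{-1/2},\qquad |J_{st}|_q\le C\sqrt{b_sb_t}.
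\end{equation}
Of (C3), the next two lemmas use only $B\le B_0$.

\begin{lemma}\label{expand}
Under $Q$, $\log L=\sum_{s<t}J_{st}+V+O_p(p^{-1/2})$, where
\[
V=\frac12\sum_tJ_{tt}-\frac14\sum_{s,t}\Delta_{st}^2\sum_ib_{si}b_{ti}
\]
is invariant under sign changes.
\end{lemma}

\noindent{\it Proof.}
Let $y_i=(Y_{1i},\ldots,Y_{ni})^\top$, and let $\Psi_i$ be the $n\times n$ matrix with entries $\sqrt{b_{si}b_{ti}}\Delta_{st}$. Given $G$, the density of the data is the product of the transition densities in (\ref{Y}). Fix the data and integrate out each $g_i$. This Gaussian integral gives
\[
2\log L=\sum_i\left[-\log\det(I+\Psi_i)+y_i^\top\{I-(I+\Psi_i)^{-1}\}y_i\right].
\]
By (\ref{mom}), $\max_i\|\Psi_i\|_F^2\le K^2\sum_{s,t}b_sb_t\Delta_{st}^2=O_p(1/p)$. Therefore
\[
\sum_i\log\det(I+\Psi_i)=\sum_i\tr(\Psi_i)-\frac12\sum_i\|\Psi_i\|_F^2+O_p(p^{-1/2}).
\]
Next, $I-(I+\Psi)^{-1}=\Psi-\Psi^2+\Psi^3(I+\Psi)^{-1}$. For the quadratic term,
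\[
\sum_i(\|\Psi_iy_i\|^2-\|\Psi_i\|_F^2)=\sum_{u,s,t}\Delta_{us}\Delta_{ut}\sum_ib_{ui}\sqrt{b_{si}b_{ti}}\,(Y_{si}Y_{ti}-1_{s=t}).
\]
By (F1) and H\"older's inequality, the $(u,s,t)$ summand has $L^2$ norm at most $Cb_u\sqrt{b_sb_t/p}$. For fixed $u$, the summands with $s<t$ are orthogonal by (F3). Using the triangle inequality over $u$ and over the terms with $s=t$, the whole sum has $L^2$ norm at most $CB^2p^{-1/2}$.

In particular $\sum_i\|\Psi_iy_i\|^2=O_p(1)$. The cubic term is therefore $O_p(\max_i\|\Psi_i\|)=O_p(p^{-1/2})$. Finally, $\sum_i\{y_i^\top\Psi_iy_i-\tr(\Psi_i)\}=\sum_{s,t}J_{st}$. Collecting the terms proves the lemma. \hfill$\Box$

\begin{lemma}\label{contig}
$P$ is contiguous to $Q$.
\end{lemma}

\noindent{\it Proof.}
Since $P(\mathcal E)\le P(L>x)+xQ(\mathcal E)$ for every event $\mathcal E$, it suffices to show that $\log L=O_p(1)$ under $P$. All calculations in this proof are under $P$.

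Let $\mathcal F_t$ be generated by $Y_0,\ldots,Y_t$. Given $\mathcal F_t$, the $g_i$ are independent $N(\hat g_{ti},\Pi_{ti})$, with $\hat g_{0i}=0$ and $\Pi_{0i}=I$. Gaussian conditioning in (\ref{Y}) gives
\begin{gather*}
Y_{ti}=\mu_{ti}+\sqrt{v_{ti}}\,e_{ti},\qquad \mu_{ti}=\sqrt{b_{ti}}\,\hat g_{t-1,i}^\top W_{t-1},\qquad
v_{ti}=1-b_{ti}+b_{ti}W_{t-1}^\top\Pi_{t-1,i}W_{t-1},\\
\hat g_{ti}=\hat g_{t-1,i}+e_{ti}k_{ti},\qquad \Pi_{ti}=\Pi_{t-1,i}-k_{ti}k_{ti}^\top,\qquad
k_{ti}=\sqrt{b_{ti}/v_{ti}}\;\Pi_{t-1,i}W_{t-1}.
\end{gather*}
Here $e_{t1},\ldots,e_{tp}$ are i.i.d.\ $N(0,1)$ given $\mathcal F_{t-1}$. Consequently
\[
2\log L=\sum_{t,i}\left\{\mu_{ti}^2+(v_{ti}-1-\log v_{ti})+2\mu_{ti}\sqrt{v_{ti}}\,e_{ti}+(v_{ti}-1)(e_{ti}^2-1)\right\}.
\]
The last two terms sum to martingales. By (F4) applied to their squares, it is enough to prove
\begin{equation}\label{goal}
\sum_t\|\mu_t\|^2=O_p(1),\qquad\sum_{t,i}(v_{ti}-1)^2=O_p(1),\qquad\max_{t,i}|v_{ti}-1|\cp0 .
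\end{equation}

{\it Step 1: localization.} Put $\kappa_t=Kb_t(1+\|W_{t-1}\|^2)$ and $x=W_{t-1}^\top\Pi_{t-1,i}W_{t-1}$. Since $0\preceq\Pi_{t-1,i}\preceq I$,
\[
\|k_{ti}\|^2\le\frac{b_{ti}x}{1-b_{ti}+b_{ti}x}\le b_{ti}\max(1,x)\le\kappa_t,\qquad v_{ti}\le1+\kappa_t .
\]
By (\ref{W}) and (F5), $E(\|W_t\|^2\mid G)\le\exp(B\|\tilde A\|^2)$. Also $\|\tilde A\|\le K\|G\|/\sqrt p=O_p(1)$. So $\sum_t\kappa_t=O_p(1)$.

Let $S_t=\sum_i(\hat g_{ti}\hat g_{ti}^\top+I-\Pi_{ti})$. Its trace is a submartingale with compensator $2\sum_{s\le t}\sum_i\|k_{si}\|^2\le2p\sum_s\kappa_s$. By (F4), $\max_t\tr(S_t)=O_p(p)$. For a constant $N$, let $\iota_t$ be the indicator of the event
\[
\sum_{s\le t}\kappa_s\le N\quad\text{and}\quad\max_{s<t}\tr(S_s)\le Np ,
\]
with $\iota_0=1$. It is $\mathcal F_{t-1}$-measurable and nonincreasing in $t$. The probability that $\iota_n=0$ is uniformly small when $N$ is large. From now on, constants may depend on $N$.

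Given $\mathcal F_{t-1}$ and on $\{\iota_t=1\}$, the projection of $W_t$ on any unit vector is Gaussian with second moment at most $K^2(\|\mu_t\|^2+1+N)/p$. Let $R$ be positive semidefinite and $\mathcal F_{t-1}$-measurable. Diagonalizing $R$ and using Minkowski's inequality, we get
\begin{equation}\label{quad}
\iota_t\,[E\{(W_t^\top RW_t)^2\mid\mathcal F_{t-1}\}]^{1/2}\le Cp^{-1}\tr(R)\,(1+\|\mu_t\|^2).
\end{equation}

{\it Step 2: the means.} Put $a_t=W_t^\top S_tW_t$ and $u_{ti}=b_{ti}W_{t-1}^\top(I-\Pi_{t-1,i})W_{t-1}\ge0$. Then $a_0=0$ and
\begin{equation}\label{mu}
\|\mu_t\|^2+\sum_iu_{ti}\le Kb_ta_{t-1}.
\end{equation}
The updating formulas give
\[
a_t\le2W_t^\top S_{t-1}W_t+\sum_i(2e_{ti}^2+1)(k_{ti}^\top W_t)^2 .
\]
By (\ref{quad}) and the Cauchy--Schwarz inequality, $E(a_t\mid\mathcal F_{t-1})\le C(1+\|\mu_t\|^2)$ on $\{\iota_t=1\}$. So $E(\iota_ta_t)\le C+Cb_tE(\iota_{t-1}a_{t-1})$. Now (F5) gives $E(\iota_ta_t)\le C$. Together with (\ref{mu}), this proves the first claim in (\ref{goal}).

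{\it Step 3: the variances.} Put $q_t=\|W_t\|^2-1=\sum_i\pi_{ti}(Y_{ti}^2-1)$. Then
\begin{equation}\label{v}
v_{ti}-1=b_{ti}q_{t-1}-u_{ti}.
\end{equation}
By (\ref{mu}) and (\ref{v}),
\[
|E(q_t\mid\mathcal F_{t-1})|=\Big|\sum_i\pi_{ti}(\mu_{ti}^2+v_{ti}-1)\Big|\le Kb_t|q_{t-1}|+Ca_{t-1}/p .
\]
On $\{\iota_t=1\}$, $\var(q_t\mid\mathcal F_{t-1})=\sum_i\pi_{ti}^2(2v_{ti}^2+4\mu_{ti}^2v_{ti})\le C(1+\|\mu_t\|^2)/p$. Hence
\[
E(\iota_t|q_t|)\le Kb_tE(\iota_{t-1}|q_{t-1}|)+Cp^{-1/2}.
\]
Since $E|q_0|\le Cp^{-1/2}$, (F5) yields $\sum_tb_t|q_{t-1}|=O_p(p^{-1/2})$. It follows that $\sum_{t,i}(b_{ti}q_{t-1})^2=O_p(1)$ and $\max_{t,i}|b_{ti}q_{t-1}|\cp0$.

The matrix $I-\Pi_{ti}$ is $\mathcal F_{t-1}$-measurable and has trace at most $N$ on $\{\iota_t=1\}$. By (\ref{quad}) and Step 2,
\[
\sum_{t<n}\iota_t\sum_iE(u_{t+1,i}^2\mid\mathcal F_{t-1})\le\frac Cp\sum_{t<n}b_{t+1}^2(1+\|\mu_t\|^2)^2=O_p(1/p).
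\]
As $u_{1i}=0$, (F4) gives $\sum_{t,i}u_{ti}^2\cp0$. By (\ref{v}), the remaining claims in (\ref{goal}) follow. \hfill$\Box$

\medskip
We now identify the leading term of $\log L$ with the test statistic. For $s<t$, (\ref{M}) can be written as
\[
M_{st}=\frac{\Delta_{st}}{\|W_s\|^2\|W_t\|^2}\sum_ir_{si}r_{ti}\sqrt{b_{si}b_{ti}}\,Y_{si}Y_{ti}.
\]
Moreover $\sum_i(r_{ti}-1)^2=pb_t^2(1-1/\chi)$. By (F1)--(F3) and (\ref{mom}),
\[
E_Q\Big(T^*-\sum_{s<t}J_{st}\Big)^2\le CB^2\Big\{\frac1p+(\chi-1)\max_tb_t^2\Big\}+C\sum_{0<t-s\le\ell}b_sb_t .
\]
This tends to zero by (C3). Lemma \ref{expand} thus gives
\begin{equation}\label{key}
\log L=T^*+V+R,\qquad R\cp0\ \text{ under }Q .
\end{equation}

It remains to apply the Neyman--Pearson argument on each orbit. For a statistic $F$, let $\bar F(X)$ be the average of $F(\sigma X)$ over $\sigma$. Under $Q$, this is the conditional expectation given the orbit. The uniform law on any orbit belongs to $H_0$, so $\bar\phi\le\alpha=\bar\phi_{WS}$ everywhere.

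Let $k^*$ be the critical value of $T^*$, and put $\kappa=\exp(k^*+V)$, which is invariant. Fix $\epsilon\in(0,\alpha/2)$. Let $\mathcal D=\{|R|>\epsilon\}$, and let $\mathcal O$ be the invariant event $\{\overline{1_{\mathcal D}}\le\epsilon\}$. Then $Q(\mathcal D)\to0$ and $Q(\mathcal O^c)\le Q(\mathcal D)/\epsilon\to0$. By Lemma \ref{contig}, $P(\mathcal D)+P(\mathcal O^c)\to0$.

At least a fraction $\alpha$ of the sign vectors give $T^*\ge k^*$. On $\mathcal O$, at least a fraction $\alpha/2$ therefore give $L\ge\kappa e^{-\epsilon}$. So $\kappa\le2e^\epsilon\bar L/\alpha$ on $\mathcal O$.

By (\ref{key}) and the definition of $\phi_{WS}$, we have $(\phi-\phi_{WS})(Le^{-R}-\kappa)\le0$. Hence $(\phi-\phi_{WS})(L-\kappa)$ is at most $(e^\epsilon-1)L$ outside $\mathcal D$. On $\mathcal D$ it is at most $L+\kappa$. Since $E_Q\{(\phi-\phi_{WS})\kappa1_{\mathcal O}\}\le0$,
\begin{align*}
E_P(\phi-\phi_{WS})&\le P(\mathcal O^c)+E_Q\{(\phi-\phi_{WS})(L-\kappa)1_{\mathcal O}\}\\
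&\le P(\mathcal O^c)+(e^\epsilon-1)+P(\mathcal D)+2\epsilon e^\epsilon/\alpha .
\end{align*}
Let $p\to\infty$ and then $\epsilon\to0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

The sequence $\theta_t^2$ is stationary, 1-dependent and integrable, so $\max_t\rho^2\theta_t^2\cp0$. From $d_t/w_t^2=1+\rho^2\theta_t^2\,d_{t-1}/w_{t-1}^2$ we get $\max_t|d_t/w_t^2-1|\cp0$. Thus $b_t=\rho^2\theta_t^2\{1+o_p(1)\}$ uniformly in $t$. It follows that
\begin{equation}\label{fin}
\max_tb_t\cp0,\qquad B\cp\Lambda:=\tau e_{WS},\qquad\sum_{0<t-s\le\ell}b_sb_t\cp0 .
\end{equation}
In the last sum, adjacent pairs contribute at most $B\max_tb_t$. For the other pairs, $\sum\rho^4\theta_s^2\theta_t^2$ has mean $O(\ell/n)$. In particular, (C3) holds.

\medskip\noindent{\bf Part (i).}
We work under $Q$. The $J_{tt}$ are martingale differences with total variance $O(\sum_tb_t^2)=o(1)$. Uniformly in $s\ne t$,
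\[
\sum_ib_{si}b_{ti}=b_sb_t(p/\chi)\{1+o(1)\},\qquad E(\Delta_{st}^2)=(\chi/p)\{1+o(1)\}.
\]
So the double sum in $V$ has mean $\Lambda^2+o(1)$. Its variance is $O(\max_tb_t)$, because terms with disjoint indices are independent. Therefore $V\cp-\Lambda^2/4$.

For fixed real $a,a'$ and $s<t$, put
\[
\tilde h_{st}=(p/\chi)\,W_s^\top W_t\,W_{s-1}^\top W_{t-1}\,(\|W_s\|\|W_t\|)^{a}(\|W_{s-1}\|\|W_{t-1}\|)^{a'} .
\]
By (F1), (F2) and $|r_{ti}-1|\le Kb_t$, for any scales,
\begin{equation}\label{h}
E_Q\{\tilde h_{st}-h_{st}(Y)\}^2\le C(p^{-1}+b_s+b_t+b_{s-1}+b_{t-1}).
\end{equation}
Each of the three statistics is a positive multiple of some $T(\omega)=\sum\omega_s\omega_t\tilde h_{st}$ with $\sum_t\omega_t^2=1$. The weight $\omega_t$ is proportional to $\sqrt{d_td_{t-1}}$ for FLM, to $1$ for SS, and to $\sqrt{b_t}$ for WS. In each case $\max_t\omega_t\to0$. The law of large numbers gives $(\sum_t\omega_t\sqrt{b_t})^2\to e\tau$, where $e$ is the corresponding efficiency.

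By (\ref{key})--(\ref{h}) and (F3),
\[
T(\omega)=\sum_{s<t}\omega_s\omega_th_{st}+o_p(1),\qquad\log L=\sum_{s<t}\sqrt{b_sb_t}\,h_{st}-\Lambda^2/4+o_p(1).
\]
Apply Lemma \ref{clt} to linear combinations of these sums. The pair is asymptotically normal, with variances $1/2$ and $\Lambda^2/2$ and covariance $e\tau/2$. By Le Cam's third lemma, $T(\omega)\cd N(e\tau/2,1/2)$ under $P$. The critical value tends to $z_\alpha/\sqrt2$ under $Q$ by Lemma \ref{clt}, and hence under $P$. So the power tends to $\beta(e)$.

\medskip\noindent{\bf Part (ii).}
For tests of level $\alpha$ under $H_0$, the bound on $E_{H_1}(\phi)$ follows from Theorem \ref{th2} and part (i). For the second class of tests we use the following lemma.

\begin{lemma}\label{tv}
Let the scales be i.i.d., assume (C5), and suppose $\sum_t\rho^4w_t^4\cp0$. Then the total variation distance between the laws of $(d_0,\ldots,d_n)$ and $(w_0^2,\ldots,w_n^2)$ tends to zero.
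\end{lemma}

\noindent{\it Proof.}
The two densities are $f(x_0)\prod_{t\ge1}f(x_t-\rho^2x_{t-1})$ and $\prod_{t\ge0}f(x_t)$. Fix a small $\epsilon>0$. In the first density, replace the shift $\rho^2x_{t-1}$ by $\delta_t=\rho^2x_{t-1}1\{\sum_{s<t}\rho^4x_s^2\le\epsilon\}$. The result is again a density, and $\sum_t\delta_t^2\le\epsilon$ everywhere.

The Hellinger affinity of $f$ and $f(\cdot-\delta)$ is at least $1-I_f\delta^2/8$, and $\delta_t$ depends only on $x_0,\ldots,x_{t-1}$. Integrating out $x_n,x_{n-1},\ldots$ in turn shows that the modified density has affinity at least $1-I_f\epsilon/8$ with the product density. The modification acts only on the set $\{\sum_t\rho^4x_t^2>\epsilon\}$, whose product probability tends to zero. By the Cauchy--Schwarz inequality, it changes the affinity by $o(1)$. So the affinity of the original densities tends to one. \hfill$\Box$

\medskip
Here $\sum_t\rho^4w_t^4\le(\max_t\rho^2w_t^2)\sum_t\rho^2w_t^2\cp0$. When $\Sigma=I_p$, we have $X_t=\sqrt{d_t}Y_t$ under $Q$, while $X_t=w_tZ_t$ under $A=0$. Now regard $P$ and $Q$ as joint laws of the scales and the data. By Lemma \ref{tv}, a test based on $X$ with size at most $\alpha+o(1)$ under $A=0$ satisfies $E_Q(\phi)\le\alpha+o(1)$. The likelihood ratio is still $L$, and $\log L\cd N(-\Lambda^2/4,\Lambda^2/2)$ under $Q$. The Neyman--Pearson lemma gives $E_P(\phi)\le\Phi(-z_\alpha+\Lambda/\sqrt2)+o(1)$.

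For the maximin bound, draw $A$ from (\ref{h1}) with strength $(1+\epsilon)\rho$, where $0<\epsilon<1/4$. Then $\rho(A)/\rho\cp1+\epsilon$ and $\|G\|/\sqrt p\cp2$. So $A\in\mathcal A(\rho)$ with probability tending to one. The infimum of the power over $\mathcal A(\rho)$ is thus at most the average power plus $o(1)$. Apply the bound just proved and let $\epsilon\to0$.

\medskip\noindent{\bf Part (iii).}
The next lemma treats a fixed matrix $A$. It is also used for Theorem \ref{th4}.

\begin{lemma}\label{fixed}
Let $A$ be deterministic, define $b_t$ with $\rho=\rho(A)$, and suppose $\|A\|\le K_1\rho(A)$. Assume (C1), (C2), (C4), $B\le B_0$ and $\sum_{0<t-s\le\ell}b_sb_t\to0$. Assume also that, for a fixed $m\ge2$,
\begin{equation}\label{prod}
\max_{t\ge m}\,b_tb_{t-1}\cdots b_{t-m+1}\le n^{-6}.
\end{equation}
\begin{itemize}
\item[(a)] If $B\ge2$, then $E_A(\phi_{WS})\ge1-C/B^2-o(1)$, where $C$ depends only on $K,K_1,m,\alpha$.
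\item[(b)] If $\max_tb_t\to0$ and $B\to\Lambda>0$, then $E_A(\phi_{WS})\to\Phi(-z_\alpha+\Lambda/\sqrt2)$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.}
The constants in this proof do not depend on $B_0$. We have $\|\tilde A\|\le K_1$ and $\|\tilde A\Sigma\|_F^2=p\chi$. By (\ref{W}),
\[
W_t=\sum_{j=0}^t\{b_t\cdots b_{t-j+1}(1-b_{t-j})\}^{1/2}\tilde A^j\zeta_{t-j}.
\]
Let $W_t'$ be the sum of the terms with $j<m$, and let $\epsilon_0=\max_tb_tb_{t-1}\to0$. A product of $j$ consecutive $b$'s is at most $\epsilon_0^{\lfloor j/2\rfloor}$. So the covariance matrices of $W_t$ and $W_t'$ have norm at most $C/p$. Their traces are at least $(1-b_tb_{t-1})/K$, by the terms $j=0,1$ and the bound $\tr(\tilde A\Sigma\tilde A^\top)\ge p/K$. Thus (F2) applies to both vectors.

{\it Step 1: truncation.} By (\ref{prod}), $\|\cov(W_t-W_t')\|\le Cn^{-6}/p$. For $t-s>\ell$, the vectors $W_s'$ and $W_t'$ are independent, and (C4) gives
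\[
|E(W_s^\top W_t)|\le CK_1^{t-s}\epsilon_0^{\lfloor(t-s)/2\rfloor}\le n^{-3}p^{-1/2}.
\]
By (F1), $W_s^\top W_t$ is then $O(p^{-1/2})$ in $L^q$, and truncation changes it by $O(n^{-3}p^{-1/2})$. Truncation changes $\|W_t\|^{-2}$ by $O(n^{-3})$ in $L^q$. So it changes each $M_{st}$ by $O(n^{-3})$ in $L^2$. The total effect on $T^*$ and on its critical value is $O_p(1/n)$.

From now on, $W_t$ denotes the truncated vector. With the Frobenius inner product,
\[
M_{st}=\langle\xi_s,\xi_t\rangle,\qquad\xi_t=\sqrt{pb_t/\chi}\;W_tW_{t-1}^\top/\|W_t\|^2 ,
\]
and $\xi_t$ depends only on $\zeta_{t-m},\ldots,\zeta_t$. Put $c_t=1/\tr\,\cov(W_t)$. Then $1/C\le c_t\le C$ and $c_t=1+O(b_t)$.

{\it Step 2: means.} Gaussian integration by parts gives
\[
E\left(\frac{W_tW_{t-1}^\top}{\|W_t\|^2}\right)=E\left(\frac{I}{\|W_t\|^2}-\frac{2W_tW_t^\top}{\|W_t\|^4}\right)E(W_tW_{t-1}^\top).
\]
In operator norm, the first factor is $c_tI+O(p^{-1/2})$, and the second is $p^{-1}\sqrt{b_t}\{\tilde A\Sigma+O(b_{t-1})\}$. The matrix $\Theta=\tilde A\Sigma/\sqrt{p\chi}$ has $\|\Theta\|_F=1$, and we obtain
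\[
\|E\xi_t-c_tb_t\Theta\|_F\le Cb_t(p^{-1/2}+b_{t-1}).
\]
Since $\sum_tb_tb_{t-1}\to0$, it follows that
\begin{equation}\label{mean}
\|E\xi_t\|_F\le Cb_t,\qquad E(T^*)=\sum_{s<t}c_sc_tb_sb_t+o(1).
\end{equation}

{\it Step 3: covariances.} Let $\xi_t^0=\sqrt{pb_t/\chi}\,\zeta_t\zeta_{t-1}^\top$, so that $\langle\xi_s^0,\xi_t^0\rangle=\sqrt{b_sb_t}\,h_{st}(Z)$. Take a matrix $R$ with $\|R\|_F=1$ and put $F=W_t^\top RW_{t-1}$. Then $|F-EF|_q\le C/p$ by (F1), and $|EF|\le C\sqrt{b_t/p}$. By (F2),
\[
|F(\|W_t\|^{-2}-c_t)|_2\le Cp^{-1}(p^{-1/2}+\sqrt{b_t}).
\]
Since $\|\cov(W_t-\zeta_t)\|\le Cb_t/p$, (F1) also gives $\var(c_tF-\zeta_t^\top R\zeta_{t-1})\le C(b_t+b_{t-1})/p^2$. So the covariance operators on $\mathbb R^{p\times p}$ satisfy
\begin{equation}\label{cov}
\|\cov(\xi_t)\|+\|\cov(\xi_t^0)\|\le\frac{Cb_t}p,\qquad\|\cov(\xi_t-\xi_t^0)\|\le\frac{Cb_t}p\Big(\frac1p+b_t+b_{t-1}\Big).
\end{equation}

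{\it Step 4: conclusion.} Let $x_t,y_t$ be centered random matrices that depend only on $\zeta_{t-m},\ldots,\zeta_t$. Among pairs with $t-s>\ell\ge m$, the terms $\langle x_s,y_t\rangle$ and $\langle x_{s'},y_{t'}\rangle$ are uncorrelated unless $|s-s'|\le m$ and $|t-t'|\le m$. Indeed, otherwise the earliest or the latest factor is independent of the other three. Hence
\begin{equation}\label{deg}
E\Big(\sum_{t-s>\ell}\langle x_s,y_t\rangle\Big)^2\le C\sum_{t-s>\ell}E\langle x_s,y_t\rangle^2\le Cp^2\sum_{s,t}\|\cov(x_s)\|\,\|\cov(y_t)\| .
\end{equation}
Writing $\xi_t=E\xi_t+(\xi_t-E\xi_t)$ splits $T^*$ into its mean, a linear part and a bilinear part. By (\ref{mean}), (\ref{cov}) and $m$-dependence, the linear part has variance at most $CB^3/p=o(1)$. By (\ref{deg}), the bilinear part has variance at most $CB^2$. The same bounds, applied term by term, give $E\sum_{t-s>\ell}M_{st}^2\le CB^2$.

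In case (a), $\sum_{s<t}b_sb_t\ge(B^2-B)/2\ge B^2/4$, so $E(T^*)\ge B^2/C$. By Chebyshev's inequality over the signs, the critical value is at most $(\sum M_{st}^2/\alpha)^{1/2}$. Chebyshev's and Markov's inequalities now give (a).

In case (b), (\ref{mean})--(\ref{deg}) give
\[
T^*=\frac{\Lambda^2}2+\sum_{t-s>\ell}\sqrt{b_sb_t}\,h_{st}(Z)+o_p(1),\qquad\sum_{t-s>\ell}\{M_{st}-\sqrt{b_sb_t}\,h_{st}(Z)\}^2\cp0 .
\]
Lemma \ref{clt} with $\gamma^2=\Lambda^2/2$ gives (b). \hfill$\Box$

\medskip
Take any sequence $A\in\mathcal A(\rho)$. Since $\rho\le\rho(A)\le K_1\rho$, we may assume that $n\rho^2(A)\to\tau'\ge\tau$. Define $b_t$ with $\rho(A)$. Then (\ref{fin}) holds with $\tau'$ in place of $\tau$. Moreover,
\begin{equation}\label{tel}
b_t\cdots b_{t-m+1}=\rho^{2m}(A)\,\frac{d_{t-m}}{d_t}\le2\rho^{2m}(A)\,\frac{\max_sw_s^2}{\min_sw_s^2}.
\end{equation}
With probability tending to one, the last ratio is at most a fixed power of $n$. So (\ref{prod}) holds for a large fixed $m$. By Lemma \ref{fixed}(b), the power tends to $\Phi(-z_\alpha+e_{WS}\tau'/\sqrt2)\ge\beta(e_{WS})$. Part (ii) gives the matching upper bound. \hfill$\Box$

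\subsection{Proof of Theorem \ref{th4}}

We first study the scales. The tail assumption implies $n^{-2/\nu}\sum_tw_t^2=O_p(1)$. Hence $\sum_t\rho^2d_t\le2\sum_t\rho^2w_t^2=O_p(1)$, and these sums are $o_p(1)$ if $\tau=0$.

Let $b_t^\circ=\rho^2\theta_t^2/(1+\rho^2\theta_t^2)$. Then $0\le b_t-b_t^\circ\le\rho^4d_{t-2}/w_t^2$, where $d_{-1}=0$. The sum of these upper bounds has compensator $E(w^{-2})\sum_t\rho^4d_{t-2}=o_p(1)$. By (F4),
\begin{equation}\label{circ}
\sum_t|b_t-b_t^\circ|\cp0 .
\end{equation}
Conditioning on $w_t$ shows that $x^\nu P(\theta_t>x)$ is bounded and tends to $cE(w^{-\nu})$ as $x\to\infty$. By dominated convergence,
\[
nE(b_t^\circ)=\int_0^\infty\frac{nP(\rho^2\theta_t^2>y)}{(1+y)^2}\,dy\to c'\tau^{\nu/2},\qquad c'=cE(w^{-\nu})\int_0^\infty\frac{y^{-\nu/2}}{(1+y)^2}\,dy .
\]
So $B=O_p(1)$, and $B\cp0$ if $\tau=0$. The $b_t^\circ$ are 1-dependent and lie in $[0,1]$, so $\var(\sum_tb_t^\circ)\le3nE(b_t^\circ)$. For $\tau>0$, Chebyshev's inequality gives
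\begin{equation}\label{large}
\limsup P(B<c'\tau^{\nu/2}/2)\le12/(c'\tau^{\nu/2}).
\end{equation}
Next, $b_t^\circ b_{t-1}^\circ\le\min(1,\rho^4w_{t-2}^2/w_t^2)$, which has mean $O(\rho^{2\nu})=O(n^{-2})$. For $t-s\ge2$, $E(b_s^\circ b_t^\circ)=O(n^{-2})$ by independence. With (\ref{circ}), this gives $\sum_{0<t-s\le\ell}b_sb_t\cp0$. Part (iv) follows.

\medskip\noindent{\bf Part (i).}
Let $\mathcal I=\{t:b_t^\circ>n^{-1/2}\}$. Then $|\mathcal I|\le\sqrt nB=o_p(n)$, and
\[
E\sum_{t\notin\mathcal I}b_t^\circ\le\int_0^{n^{-1/2}}nP(\rho^2\theta_t^2>y)\,dy\le C\int_0^{n^{-1/2}}y^{-\nu/2}dy\to0 .
\]
So $\sum_{t\notin\mathcal I}b_t\cp0$. Condition on the scales and work under $Q$. In Lemma \ref{expand}, drop every term with an index outside $\mathcal I$. By (\ref{mom}) and (F3), the error is $o_p(1)$. Thus $\log L$ is, up to $o_p(1)$, a function of $\{Y_t,Y_{t-1}:t\in\mathcal I\}$.

By (\ref{h}) and (F3), the normalized SS statistic equals $n^{-1}\sum_{s<t}h_{st}(Y)+o_p(1)$. Only $o(n^2)$ of these orthogonal terms involve the vectors just listed, so they can be dropped. The statistic is therefore asymptotically independent of $L$ under $Q$.

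By Lemma \ref{contig}, $L$ is uniformly integrable under $Q$. The statistic consequently has the same $N(0,1/2)$ limit under $P$ as under $Q$. Its critical value tends to $z_\alpha/\sqrt2$ under both laws, by Lemmas \ref{clt} and \ref{contig}. So the power tends to $\alpha$.

\medskip\noindent{\bf Part (ii).}
Here $B\cp0$. By Lemma \ref{expand}, (\ref{mom}) and (F3), $L\cp1$ under $Q$. Hence the total variation distance between $P$ and $Q$ tends to zero. This proves the bound under $H_1$ for tests of level $\alpha$ under $H_0$. Since $\sum_t\rho^4w_t^4\cp0$, Lemma \ref{tv} extends it to the second class of tests. The maximin bound follows as in Theorem \ref{th3}(ii).

\medskip\noindent{\bf Part (iii).}
Take any sequence $A\in\mathcal A(\rho)$. We may assume that $n^{2/\nu}\rho^2(A)\to\tau'\ge\tau$, and we define $b_t$ with $\rho(A)$. By (\ref{tel}), condition (\ref{prod}) holds with probability tending to one, for an $m$ that depends only on $\nu$. The other conditions of Lemma \ref{fixed} were verified above.

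The claim is trivial for bounded $\tau$ if $C$ is large, so assume $c'\tau^{\nu/2}\ge4$. Lemma \ref{fixed}(a) and (\ref{large}), with $\tau'$ in place of $\tau$, then give $\liminf E_A(\phi_{WS})\ge1-C\tau^{-\nu/2}$. Under $H_1$, $A\in\mathcal A(0.9\rho)$ with probability tending to one, so the same bound holds after enlarging $C$. \hfill$\Box$

\end{document}
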